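# Sharp Approximation Rates for Uniformly Sampled Randomized Neural Networks with General Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the approximation exponent of randomized neural networks (RaNNs) $\sum_{i=1}^N W_i\sigma(A_i\cdot x+B_i)$ with a general activation and hidden parameters drawn uniformly from a set of scale $M$. Let the target belong to the generalized Barron spectral space $\mathcal B^p_{k+m}$, where $2\le p<\infty$ and $\kappa=m-d(1-2/p)>0$, and put $\rho=N/M^{d+1}$. For every nonconstant $\sigma\in W^{k+\ell,\infty}(\mathbb R)$, the expected $W^{k,p}$ error is
$$O\big(M^{-\kappa}+\rho^{-1/2}(M+\rho^{1/d})^{-\ell}\big)$$
once $\rho\ge 2+C\ell\log M$. For $\ell=0$ this gives the rate $N^{-\kappa/(2\kappa+d+1)}$, which improves a theorem of Bi and Deng for all admissible parameters and under weaker hypotheses. For $\ell\ge1$ and smooth targets, the rate is faster than $N^{-1/2}$. We also prove lower bounds, with unrestricted output weights, over classes of localized activations. They show that the rate for $\ell=0$ is optimal up to a constant factor, and that the exponent is optimal for every $\ell$.

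## 1. Introduction

Shallow networks with a frozen random hidden layer are widely used as trial spaces for partial differential equations [7, 9]. Only the output weights are fitted, so a linear equation leads to a linear least-squares problem. The accuracy depends on the number $N$ of neurons and on the range $M$ from which their parameters are drawn.

For networks with optimized hidden parameters, Barron [2] proved the rate $N^{-1/2}$ under a Fourier moment condition, and Mhaskar [19] obtained Sobolev rates for smooth activations. Siegel and Xu [23] extended Barron's theory to general activations with polynomial decay. For random hidden parameters, bounds of Monte Carlo type go back to Igelnik and Pao [13]; see also [11, 18, 22].

Faster rates are known when the activation has special structure. Liu, Mao and Xu [17] treat powers of ReLU, and Ming and Yu [20] treat trigonometric features. Fu and Wang [10] obtain the rate $(N/\log N)^{-m/d}$ for $H^{k+m}$ targets in $H^k$, using sigmoids such as $\tanh$ and random hidden weights on a sphere of tuned radius. Deterministic constructions for analytic activations appear in [4, 15]. For activations of finite smoothness, Chen, Luo and Peng [8] bound the error on the unit ball of the associated kernel space. They use a regularity hypothesis on the kernel eigenvalues and a sampling density adapted to the kernel. Limitations of a bounded sampling range were studied in [16].

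The work closest to ours is that of Bi and Deng [3]. They allow any nonzero activation whose derivatives up to order $k$ decay like $|t|^{-r}$, $r>1$, and they sample uniformly from a set of scale $M$. For $u\in\mathcal B^p_{k+m}$ with $m>d(1-1/p)$ and a suitable $M$, their main theorem [3, Theorem 3.7] bounds the expected $W^{k,p}$ error by a multiple of
$$N^{-\frac{p\eta}{2[(p-1)(d+1)+p\eta]}},\qquad \eta=\min\{m-d(1-1/p),\ r-1\}.\tag{1.1}$$
We find the best possible exponent in this setting, and its dependence on any further smoothness of the activation. Our contributions are the following.

1. We replace (1.1) by $N^{-\kappa/(2\kappa+d+1)}$, where $\kappa=m-d(1-2/p)\ge\eta+d/p$. The activation need not decay, and only $\kappa>0$ is required.
2. For activations with $\ell$ further bounded derivatives, we prove an estimate in both $N$ and $M$ (Theorem 3.7). It needs no quantitative lower bound on the decay of $\widehat\sigma$. For $\ell=1$, independent sampling already beats the rate obtained by stratified sampling in [3, Theorem 3.9].
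3. We prove matching lower bounds within the activation class of [3] (Theorem 4.3 and Corollary 4.4). For $\ell=0$ the optimal rate and sampling range are determined up to constants. For $\ell\ge1$ the error is determined up to a factor $N^{o(1)}$.

Our proofs use the ridgelet transform of Murata [21] and Candès [6], which was applied to random networks in [18, 22]. They also correct residuals with fresh samples, an idea found in Halton [12] and, for networks, in Bresler and Nagaraj [5]. The main new ingredients are Lemma 3.6 and Lemma 4.2. The first plays the role of a leverage-score bound in the sense of Bach [1], and holds for arbitrary bounded activations. The second controls the output weights even when neurons form clusters.

Section 2 fixes the setting. Sections 3 and 4 contain the upper and lower bounds, and Section 5 concludes. One technical proof is given in Appendix A.

## 2. Preliminaries

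Throughout, $\Omega\subset\{x\in\mathbb R^d:|x|\le R\}$ is a nonempty open set, with $d\ge1$ and $R\ge1$. We fix integers $k,\ell\ge0$ and $2\le p<\infty$, and write $X=W^{k,p}(\Omega)$, $p'=p/(p-1)$ and $\langle t\rangle=1+|t|$. Constants implied by $\lesssim$ are independent of $N$, $M$ and the target.

### 2.1. Randomized neural networks

For $\theta=(\xi,s)\in\mathbb R^d\times\mathbb R$, put
$$t_\theta(x)=\xi\cdot x+s,\qquad \phi_\theta=\sigma(t_\theta),\qquad T_\theta=1+|\xi|+|s|.$$
As in [3], the parameters $\theta_i=(A_i,B_i)$, $1\le i\le N$, are independent and uniformly distributed on
$$S_M=\{|\xi|\le M/(2R)\}\times\{|s|\le M\},\qquad M\ge1.$$
The network with output weights $W\in\mathbb C^N$ is $U_W=\sum_iW_i\phi_{\theta_i}$. Up to a constant, the number of neurons per unit volume of parameter space is
$$\rho=N/M^{d+1}.$$

### 2.2. Frequency cutoffs

We use $\widehat f(\omega)=\int f(x)e^{-\mathrm i\omega\cdot x}dx$ and call $\operatorname{supp}\widehat f$ the spectrum of $f$. Fix a smooth real function $\varphi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $P_L$ be the Fourier multiplier $\varphi(|\omega|/L)$, on $\mathbb R$ or $\mathbb R^d$.

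We need three standard facts. The first is Jackson's inequality,
$$\|f-P_Lf\|_{W^{k,q}}\lesssim L^{-\ell}\|f\|_{W^{k+\ell,q}},\qquad 1\le q\le\infty.\tag{2.1}$$
Second, if $v\in C_c^\infty$ is fixed and $f$ is bounded with spectrum in $\{|\omega|\ge L\}$, then for every $D>0$,
$$\Big|\int vf\Big|\le\|v-P_{L/4}v\|_1\|f\|_\infty\lesssim_D L^{-D}\|f\|_\infty.\tag{2.2}$$
Third, let $G$ be a fixed Schwartz function on $\mathbb R$, let $b\in\mathbb R$, and suppose $\lambda T\ge1$. The inequalities of Peetre and Young give
$$\|\langle t/T\rangle^b\,(\lambda G(\lambda\cdot)*f)\|_2\lesssim\|\langle t/T\rangle^bf\|_2.\tag{2.3}$$

### 2.3. Generalized Barron spectral spaces

The space $\mathcal B^p_s(\Omega)$ of [3] has the norm
$$\|u\|_{\mathcal B^p_s(\Omega)}=\inf_{u_e|_\Omega=u}\|\langle\omega\rangle^s\widehat{u_e}\|_{L^p(\mathbb R^d)}.$$
We fix $m$ with $\kappa:=m-d(1-2/p)>0$ and study
$$\mathcal E_\sigma(N,M)=\sup_{\|u\|_{\mathcal B^p_{k+m}(\Omega)}\le1}\mathbb E\inf_{W\in\mathbb C^N}\|u-U_W\|_X.$$

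**Lemma 2.1.** *If $\|\langle\omega\rangle^{k+m}\widehat{u_e}\|_p\le2$, then $\|u_e\|_{H^{k+\kappa}(\mathbb R^d)}\lesssim1$ and $\|u_e-P_Lu_e\|_{W^{k,p}(\mathbb R^d)}\lesssim L^{-\kappa}$ for all $L>0$.*

*Proof.* Let $1/q=1-2/p$, with $q=\infty$ if $p=2$. By Hölder's inequality, the first norm is at most $C\|\langle\omega\rangle^{-d/q}\|_{2q}<\infty$. By the Hausdorff–Young and Hölder inequalities, the second is at most
$$C\|\langle\omega\rangle^k\widehat{u_e}\|_{L^{p'}(|\omega|\ge L)}\lesssim\|\langle\omega\rangle^{-m}\|_{L^q(|\omega|\ge L)}\lesssim L^{-\kappa}.\qquad\square$$

## 3. Upper bounds for RaNNs in Sobolev norms

This section uses one hypothesis on the activation.

**Assumption 3.1.** The function $\sigma\in W^{k+\ell,\infty}(\mathbb R)$ is real-valued and not almost everywhere constant.

**Remark 3.2.** The activations of [3, Theorem 3.7] satisfy this with $\ell=0$, and those of [3, Theorem 3.9] with $\ell=1$. The Gaussian, $\tanh$ and $\sin$ satisfy it for every $\ell$.

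A bounded function whose spectrum lies in $\{0\}$ is constant. We can therefore fix $c_0\ge2$ and a Schwartz function $\psi_0$, with spectrum in $\{1/c_0\le|a|\le c_0\}$, such that $\int\sigma\psi_0=1$. The constants in this section depend on $\sigma$ only through $\psi_0$ and a bound for $\|\sigma\|_{W^{k+\ell,\infty}}$.

Fix $\chi\in C_c^\infty(\{|x|<2R\})$ with $\chi=1$ for $|x|\le R$, and an integer $n\ge k+\kappa+\ell+d+1$. Define
$$\mathcal N\beta=\int_{\mathbb R^{d+1}}\beta(\theta)\,\phi_\theta|_\Omega\,d\theta,\qquad w_\tau(\theta)=T_\theta^{\,n}|\xi|^{\tau-n}\ge T_\theta^{\,\tau}\quad(0\le\tau\le n).$$
For a batch $I\subset\{1,\dots,N\}$, the quadrature rule and its error are
$$\mathcal Q_I[F]=\frac{|S_M|}{|I|}\sum_{i\in I}F(\theta_i),\qquad \mathcal D_I[F]=\int_{S_M}F\,d\theta-\mathcal Q_I[F].$$
We prepare the theorem with four lemmas.

**Lemma 3.3.** *Let $Z$ be a separable Hilbert space or a Sobolev space $W^{j,p}$ of integer order. For $F\in L^2(S_M;Z)$,*
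$$\mathbb E\|\mathcal D_I[F]\|_Z^2\lesssim\frac{M^{d+1}}{|I|}\int_{S_M}\|F\|_Z^2\,d\theta.$$

*Proof.* These spaces have type 2. Hence independent centered vectors satisfy $\mathbb E\|\sum V_i\|^2\lesssim\sum\mathbb E\|V_i\|^2$; see [14, Chapter 9]. $\square$

**Lemma 3.4.** *Let $\lambda>0$ and $T\ge\max\{1,1/\lambda\}$. Let $\psi$ be a Schwartz function with spectrum in $\{\lambda/c_0\le|a|\le c_0\lambda\}$ and $\int\sigma\psi=1$. For each $g\in C_c^\infty(\{|x|<2R\})$ there is a Schwartz function $\beta$, linear in $g$, such that $\mathcal N\beta=g|_\Omega$ and*
$$\|w_\tau\beta\|_2\lesssim\lambda^{d/2}\|\langle t/T\rangle^n\psi\|_2\sum_{i=0}^nT^i\lambda^{i-\tau}\|g\|_{H^{\tau-i}}.\tag{3.1}$$
*The constant is independent of $\lambda$, $T$, $\psi$ and $g$.*

*Proof.* Choose $\varphi_\alpha\in C_c^\infty(\{R<|x|<2R\})$, $|\alpha|\le2n$, dual to the monomials $x^\alpha$, and set
$$\tilde g=g-\sum_{|\alpha|\le 2n}\Big(\int x^\alpha g\Big)\varphi_\alpha.$$
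Then $\tilde g=g$ on $\Omega$, the moments of $\tilde g$ vanish up to order $2n$, and $\|\tilde g\|_{H^b}\lesssim\|g\|_{H^b}$ for every real $b$. For $|\alpha|\le n$ and $|\omega|\le1$, Taylor's formula gives $|\widehat{x^\alpha\tilde g}(\omega)|\lesssim|\omega|^n\|g\|_{H^b}$. Consequently,
$$\big\||\omega|^b\,\widehat{x^\alpha\tilde g}\big\|_2\lesssim\|g\|_{H^b},\qquad|\alpha|\le n,\ |b|\le n.\tag{3.2}$$

Write $\mathcal R[f,\Psi](\xi,s)=\int f(y)\Psi(\xi\cdot y+s)\,dy$. Let $\widehat\Psi=|a|^d\widehat\psi$ and
$$\beta(\xi,s)=(2\pi)^{-d}\mathcal R[\tilde g,\Psi](\xi,s)=(2\pi)^{-d-1}\int|a|^d\widehat\psi(a)\,\widehat{\tilde g}(-a\xi)\,e^{\mathrm ias}da.\tag{3.3}$$
This is a Schwartz function. Fourier inversion gives $\int\beta(\xi,t-\xi\cdot x)\,d\xi=\tilde g(x)\psi(t)$. Integrating against $\sigma(t)$ proves $\mathcal N\beta=g|_\Omega$.

Plancherel's identity in $s$ and the substitution $\omega=-a\xi$ give
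$$\big\||\xi|^b\mathcal R[f,\Psi]\big\|_2^2=\frac1{2\pi}\int|\widehat\Psi(a)|^2|a|^{-d-2b}da\int|\omega|^{2b}|\widehat f(\omega)|^2d\omega.\tag{3.4}$$
Now use $T_\theta^n\lesssim1+|\xi|^n+|s|^n$ and expand $s^n=((\xi\cdot y+s)-\xi\cdot y)^n$. This bounds $w_\tau|\beta|$ by a constant times the sum of the terms
$$|\xi|^{\tau-i}\,\big|\mathcal R[y^\alpha\tilde g,\,t^j\Psi]\big|,\qquad0\le j\le i\le n,\quad|\alpha|\le n.$$
The spectrum of $t^j\Psi$ lies in that of $\psi$. By (2.3), $\|t^j\Psi\|_2\lesssim T^i\lambda^d\|\langle t/T\rangle^n\psi\|_2$. Applying (3.4) and (3.2) to each term proves (3.1). $\square$

For band-limited functions, this representation is concentrated on $S_M$ whether or not $\sigma$ decays.

**Lemma 3.5.** *Let $c_*=1/(40R^2c_0)$, and let $f\in L^2(\mathbb R^d)$ have spectrum in $\{|\omega|\le2c_*M\}$. There is $\beta_f$, linear in $f$, such that $\mathcal N\beta_f=f|_\Omega$ and, for every $D>0$,*
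$$\|w_\tau\beta_f\|_2\lesssim\|f\|_{H^\tau},\qquad\|\mathcal N(1_{S_M^c}\beta_f)\|_X\lesssim_DM^{-D}\|f\|_2.$$

*Proof.* Lemma 3.4 with $g=\chi f$, $\psi=\psi_0$ and $\lambda=T=1$ gives $\beta_f$ and the first bound. We have $\|\phi_\theta\|_X\lesssim T_\theta^k$, and $|\xi|+|s|\ge M/(2R)$ outside $S_M$. So it suffices to prove $|\beta_f(\theta)|\lesssim_DT_\theta^{-D}\|f\|_2$ outside $S_M$, for every $D$.

If $|s|\ge4R|\xi|$, then $|\xi\cdot y+s|\ge|s|/2$ on $\operatorname{supp}\tilde g$. The claim follows from the decay of $\Psi$.

Otherwise $|\xi|\ge M/(10R^2)$ and $T_\theta\lesssim|\xi|$, so $|a\xi|\ge4c_*M$ in (3.3). For $|\omega|\ge4c_*M$, the Cauchy–Schwarz inequality applied to $\widehat\chi*\widehat f$ gives $|\widehat{\tilde g}(\omega)|\lesssim_D\langle\omega\rangle^{-D}\|f\|_2$. The claim follows again. $\square$

Next we represent a smoothed neuron by the original neurons. Each frequency block of $\sigma$ is used to build its own analyzing function $\psi$. The size of the block, which may be arbitrarily small, then cancels.

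**Lemma 3.6.** *Let $1/2\le\tau\le n$, $\Lambda\ge1$ and $\theta=(\xi,s)$ with $\xi\ne0$. There is $\beta$ such that*
$$\mathcal N\beta=(P_\Lambda\sigma)(t_\theta)|_\Omega,\qquad\|w_\tau\beta\|_2\lesssim\Lambda^{d/2}|\xi|^{-1/2}w_\tau(\theta),$$
*with a constant independent of $\Lambda$ and $\theta$.*

*Proof.* Put $T=T_\theta$ and $\Delta_\lambda=P_\lambda-P_{\lambda/2}$. Write $P_\Lambda=P_{\lambda_0}+\sum_\lambda\Delta_\lambda$, where $\lambda_0<1/T$ and the sum runs over the numbers $\lambda=2^{-j}\Lambda\ge1/T$, $j\ge0$.

Since $\lambda_0|\xi|\le1$, the function $\chi\,(P_{\lambda_0}\sigma)(t_\theta)$ has $H^n$ norm $O(1)$. Lemma 3.4 with $\psi_0$ represents it with weighted norm $O(1)$. This is admissible because $|\xi|^{-1/2}w_\tau(\theta)\ge T^{\tau-1/2}\ge1$.

Now fix $\lambda$ and set
$$h=\Delta_\lambda\sigma,\qquad\varpi(t)=\langle t/T\rangle^{-n},\qquad E=\int\varpi^2h^2<\infty.$$
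We may assume $E>0$. Choose a bounded interval $J$ with $E_J:=\int_J\varpi^2h^2\ge E/2$, and define
$$\psi=E_J^{-1}\Delta_\lambda(1_J\varpi^2h).$$
This is a Schwartz function with spectrum in $\{\lambda/2\le|a|\le2\lambda\}$. The kernel of $\Delta_\lambda$ is even, so $\int\sigma\psi=1$. By (2.3),
$$\|\langle t/T\rangle^n\psi\|_2\lesssim E^{-1/2}.\tag{3.5}$$

For integers $|j|\le n$, define $h^{(j)}$ by the multiplier $(\mathrm ia)^j$. Then (2.3) gives $\|\varpi h^{(j)}\|_2\lesssim\lambda^jE^{1/2}$. Since $|t_\theta(x)|\le2RT$ for $|x|\le2R$, integration in the direction of $\xi$ yields
$$\|h^{(j)}(t_\theta)\|_{L^2(|x|\le2R)}\lesssim\lambda^j|\xi|^{-1/2}E^{1/2}.$$
It follows that
$$\|\chi\,h(t_\theta)\|_{H^b}\lesssim(1+\lambda|\xi|)^b|\xi|^{-1/2}E^{1/2},\qquad|b|\le n.\tag{3.6}$$
Indeed, for $b=n$ this is the Leibniz rule. For $b=-n$, use the $L^2$ bound if $\lambda|\xi|\le1$. If $\lambda|\xi|>1$, integrate by parts using $h(t_\theta)=|\xi|^{-n}\partial_{\xi/|\xi|}^{\,n}[h^{(-n)}(t_\theta)]$. Interpolation gives the other values of $b$.

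Insert (3.5) and (3.6) into (3.1). The factor $E$ cancels, and $h(t_\theta)$ is represented with weighted norm at most
$$C\lambda^{d/2}|\xi|^{-1/2}\sum_{i=0}^nT^i(|\xi|+1/\lambda)^{\tau-i}\lesssim\lambda^{d/2}|\xi|^{-1/2}w_\tau(\theta).$$
Here we used $|\xi|\le|\xi|+1/\lambda\le2T$ and $\tau\le n$. Summing over $\lambda$ finishes the proof. $\square$

We can now prove the approximation theorem.

**Theorem 3.7.** *Suppose that Assumption 3.1 holds and $\kappa>0$. There is $C_0>0$ such that, whenever $M\ge1$ and $\rho\ge2+C_0\ell\log M$,*
$$\mathcal E_\sigma(N,M)\lesssim M^{-\kappa}+\rho^{-1/2}\big(M+\rho^{1/d}\big)^{-\ell}.\tag{3.7}$$

*Proof.* Let $u$ have norm at most one. Choose an extension $u_e$ as in Lemma 2.1, and put $P=P_{c_*M}$. We give two constructions. Each splits the neurons into disjoint batches $I_0,\dots,I_J$, and Lemma 3.3 is applied to each batch conditionally on the earlier ones.

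**Step 1: Correction up to frequency $M$.** Take $|I_0|=\lceil N/2\rceil$ and $|I_j|=\lceil C_1M^{d+1}\rceil$ for $1\le j\le J$, where $C_1$ is a large constant. Take $J$ maximal, so that $J\ge c\rho-1$. Starting from $g_0=u_e$, define
$$\beta_j=\beta_{Pg_j},\qquad U_j=\mathcal Q_{I_j}[\beta_j(\theta)\phi_\theta],\qquad g_{j+1}=\mathcal D_{I_j}[\beta_j(\theta)\chi\phi_\theta].$$
On $\Omega$ we have
$$g_j-U_j=(g_j-Pg_j)+\mathcal N(1_{S_M^c}\beta_j)+g_{j+1}.\tag{3.8}$$

For $j\ge1$ let $b_j^2=\mathbb E\|g_j\|^2_{W^{k+\ell,p}(\mathbb R^d)}$. Since $\|\chi\phi_\theta\|_{W^{k+\ell,p}}\lesssim w_{k+\ell}(\theta)$, Lemmas 3.3 and 3.5 give
$$b_{j+1}^2\lesssim\frac{M^{d+1}}{|I_j|}\,\mathbb E\|Pg_j\|_{H^{k+\ell}}^2.$$
By Lemma 2.1, $b_1\lesssim\rho^{-1/2}M^{(\ell-\kappa)_+}$. For $j\ge1$ the function $g_j$ is supported in a fixed ball, so its $W^{k+\ell,p}$ norm controls its $H^{k+\ell}$ norm. Thus $b_{j+1}\le b_j/2$ if $C_1$ is large enough.

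Sum (3.8) over $j$, and use Lemma 2.1, (2.1) and Lemma 3.5. This gives
$$\mathbb E\Big\|u-\sum_{j=0}^JU_j\Big\|_X\lesssim M^{-\kappa}+(M^{-\ell}+2^{-J})\,b_1.$$
For large $C_0$ we have $2^{-J}\lesssim M^{-\ell}$. Hence
$$\mathcal E_\sigma(N,M)\lesssim M^{-\kappa}+\rho^{-1/2}M^{-\ell}.\tag{3.9}$$
This proves (3.7) if $\ell=0$ or $\kappa\le\ell$. Assume from now on that $\kappa>\ell$.

**Step 2: Correction up to frequency $\rho^{1/d}$.** Set
$$\tau=k+\kappa+\tfrac{d+1}2,\qquad w=w_\tau,\qquad w^\circ=T_\theta^{-(d+1)/2}w.$$
Since $n-\tau\ge\ell$ and $\kappa>\ell$,
$$T_\theta^{k+\ell}(T_\theta/|\xi|)^\ell\le w^\circ\le\min\{w,\ w_{k+\kappa}\}.\tag{3.10}$$
The Cauchy–Schwarz inequality gives
$$\|\mathcal N\beta\|_X\lesssim\|w\beta\|_2,\qquad\|\mathcal N(1_{S_M^c}\beta)\|_X\lesssim M^{-\kappa}\|w\beta\|_2.\tag{3.11}$$
Let $\mathcal H=\{\mathcal N\beta:\|w\beta\|_2<\infty\}$, with the quotient norm. It is a separable Hilbert space, continuously embedded in $X$.

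For $K>0$ we split $\phi_\theta=\phi^\flat_{\theta,K}+\phi^\sharp_{\theta,K}$. With $\Lambda=K|\xi|/T_\theta^2$, let $\phi^\flat_{\theta,K}=(P_\Lambda\sigma)(t_\theta)$ if $\Lambda\ge1$, and $\phi^\flat_{\theta,K}=0$ otherwise. Lemma 3.6, (2.1) and (3.10) give
$$\|\phi^\flat_{\theta,K}\|_{\mathcal H}\lesssim K^{d/2}w^\circ(\theta),\qquad\|\phi^\sharp_{\theta,K}\|_X\lesssim T_\theta^k\Lambda^{-\ell}\le K^{-\ell}w^\circ(\theta).\tag{3.12}$$
The map $\theta\mapsto\phi^\flat_{\theta,K}$ is Borel into $X$. It is therefore Borel into $\mathcal H$, by the Lusin–Souslin theorem.

Let $K_j=2^{-j}c_1\rho^{1/d}$ with a small constant $c_1\le1/4$, and let $J\ge0$ be the first index with $K_J\le1$. Then $2^{J+1}\le N$, so we can take $|I_j|=\lfloor2^{-j-1}N\rfloor\ge2^{-j-2}N$. Starting from $\beta_0=\beta_{Pu_e}$, define
$$U_j=\mathcal Q_{I_j}[\beta_j\phi_\theta],\qquad g_j^\flat=\mathcal D_{I_j}[\beta_j\phi^\flat_{\theta,K_j}],\qquad g_j^\sharp=\mathcal D_{I_j}[\beta_j\phi^\sharp_{\theta,K_j}].$$
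Let $\beta_{j+1}$ be the solution of $\mathcal N\beta_{j+1}=g_j^\flat$ with least norm $\|w\beta_{j+1}\|_2$. As $K_J\le1$, we have $g_J^\flat=0$. Therefore, on $\Omega$,
$$Pu_e-\sum_{j=0}^JU_j=\sum_{j=0}^J\Big(\mathcal N(1_{S_M^c}\beta_j)+g_j^\sharp\Big).\tag{3.13}$$

Put $b_0=\|w^\circ\beta_0\|_2$ and $b_j^2=\mathbb E\|w\beta_j\|_2^2$ for $j\ge1$. By (3.10) and Lemmas 2.1 and 3.5, $b_0\lesssim1$. Lemma 3.3 in $\mathcal H$ and (3.12) give
$$b_{j+1}^2\le C2^j\rho^{-1}K_j^d\,b_j^2\le Cc_1^d\,b_j^2.$$
Fix $c_1$ so small that $b_j\le2^{-(\ell+1)j}b_0$. Lemma 3.3 in $X$ then yields
$$\mathbb E\|g_j^\sharp\|_X\lesssim2^{j/2}\rho^{-1/2}K_j^{-\ell}b_j\lesssim2^{-j/2}\rho^{-1/2-\ell/d}.$$
The truncation terms in (3.13) contribute $O(M^{-\kappa})$ in total, by Lemma 3.5 for $j=0$ and by (3.11) for $j\ge1$. Together with Lemma 2.1, this shows
$$\mathcal E_\sigma(N,M)\lesssim M^{-\kappa}+\rho^{-1/2-\ell/d}.\tag{3.14}$$
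Taking the better of (3.9) and (3.14) proves (3.7). $\square$

For $M=N^\mu$ with $0\le\mu\le1/(d+1)$, the right side of (3.7) has order $N^{-\Gamma(\mu)}$, where
$$\Gamma(\mu)=\min\Big\{\kappa\mu,\ \frac z2+\ell\max\Big\{\mu,\frac zd\Big\}\Big\},\qquad z=1-(d+1)\mu.$$
The minimum of two affine functions on an interval is largest at an endpoint or at their crossing. Hence $\gamma:=\max\Gamma=\max\{\gamma_1,\gamma_2,\gamma_3\}$, where
$$\gamma_1=\frac{\kappa(d+2\ell)}{(d+1)(d+2\ell)+2d\kappa},\qquad\gamma_2=\frac{\kappa}{d+1+2(\kappa-\ell)},\qquad\gamma_3=\frac{\min\{\kappa,\ell\}}{d+1},$$
and $\gamma_2$ is omitted if $\kappa\le\ell$. Substitution in (3.7) gives the following rates.

**Corollary 3.8.** *Under Assumption 3.1, the following hold for large $N$.*

1. *If $M\asymp N^{\gamma_1/\kappa}$, then $\mathcal E_\sigma(N,M)\lesssim N^{-\gamma_1}$.*
2. *If $\kappa>\ell$ and $M\asymp N^{\gamma_2/\kappa}$, then $\mathcal E_\sigma(N,M)\lesssim N^{-\gamma_2}$.*
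3. *If $M^{d+1}=N/(C\log N)$ with $C$ large, then $\mathcal E_\sigma(N,M)\lesssim(N/\log N)^{-\gamma_3}$.*

*In particular, for every nonconstant $\sigma\in W^{k,\infty}(\mathbb R)$ and $M\asymp N^{1/(2\kappa+d+1)}$,*
$$\mathbb E\inf_W\|u-U_W\|_{W^{k,p}(\Omega)}\lesssim N^{-\frac{\kappa}{2\kappa+d+1}}\,\|u\|_{\mathcal B^p_{k+m}(\Omega)}.\tag{3.15}$$

**Remark 3.9.** The reciprocal of the exponent in (1.1) is $2+2(1-1/p)(d+1)/\eta$. For (3.15) it is $2+(d+1)/\kappa$, which is always strictly smaller.

The exponent for stratified sampling in [3, Theorem 3.9] has reciprocal at least $\frac{2(d+1)}{d+3}+\frac{d+1}\eta$. Its hypotheses allow $\ell=1$, for which $1/\gamma_1=\frac{2d}{d+2}+\frac{d+1}\kappa$. This is again strictly smaller.

For example, when $d=p=m=2$, the two exponents of [3] are at most $1/5$ and $5/21$. Here $\gamma=2/7$, $2/5$ and $2/3$ for $\ell=0$, $1$ and $2$. In general, $\gamma_1\to1/2+\ell/d$ as $\kappa\to\infty$.

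**Remark 3.10.** The target enters the proof only through the conclusions of Lemma 2.1. So Theorem 3.7 also holds for the unit ball of $W^{k+\kappa,p}(\Omega)$ when $\kappa$ is a positive integer and $\Omega$ is Lipschitz.

## 4. Lower bounds and the optimal sampling range

We now show that Theorem 3.7 is sharp even for localized activations. Fix any $r>1$ and put
$$\|\sigma\|_{\mathcal A}=\max_{0\le j\le k+\ell}\ \sup_t\ \langle t\rangle^r|\sigma^{(j)}(t)|.$$
Let $\mathcal A_0$ be the space of real Schwartz functions with compact spectrum not containing $0$. Let $\mathcal A$ be its completion in this norm. Every nonzero element of $\mathcal A$ satisfies Assumption 3.1 and the decay assumption of [3].

Define $\mathcal E^\circ_\sigma$ in the same way as $\mathcal E_\sigma$, but count the error as zero when the neurons are linearly dependent on $\Omega$. Then $\mathcal E^\circ_\sigma\le\mathcal E_\sigma$, and $\mathcal E^\circ_\sigma$ is nonincreasing in $N$.

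### 4.1. Oscillatory perturbations of the activation

We add small oscillations to a given activation. A network cannot cancel them, so a small error forces small output weights.

Fix $\sigma_0\in\mathcal A_0$ and $\delta>0$. Let $N$ be large and $1\le M\le N$. We write $t_i=t_{\theta_i}$ and $T_i=T_{\theta_i}$. A quantity is *negligible*, written $O(N^{-\infty})$, if it is $O(N^{-D})$ for every $D$, uniformly in $M$ and in the samples under consideration.

Fix $\chi_0\in C_c^\infty(\Omega)$ with $\chi_0\ge0$ and $\int\chi_0=1$. Fix an even Schwartz function $\zeta\ge0$ with spectrum in $[-1,1]$ and $\zeta\ge1$ on $[-R,R]$. The function $\zeta_*=\zeta*(1_{[-3N,3N]}\langle\cdot\rangle^{-r})$ satisfies $|\zeta_*^{(j)}(t)|\lesssim\langle t\rangle^{-r}$ on $\mathbb R$, and $\zeta_*(t)\gtrsim\langle t\rangle^{-r}$ for $|t|\le2N$.

For a fixed $0<\varepsilon_1\le1/10$, set
$$Y=N^{\varepsilon_1},\qquad\Lambda=Y^6(M+\rho^{1/d}),\qquad\Lambda_*=N^{10},$$
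$$n_0=\lceil1/\varepsilon_1\rceil,\qquad Q=(n_0+1)^2,\qquad\lambda_q=q+\sqrt2.$$
We use the activation $\sigma=\sigma_0+\sigma_1+\sigma_2$, where
$$\sigma_2(t)=\delta'\Lambda_*^{-k-\ell}\zeta_*(t)\cos(\Lambda_*t),$$
and either $\sigma_1=0$ or
$$\sigma_1(t)=2\vartheta\,\zeta(t/Y)\sum_{q=1}^Q\cos(\lambda_q\Lambda t),\qquad\vartheta=\delta'Y^{-r}\Lambda^{-k-\ell}.\tag{4.1}$$
For a small $\delta'>0$ independent of $N$ and $M$, we have $\sigma\in\mathcal A_0$ and $\|\sigma-\sigma_0\|_{\mathcal A}\le\delta$.

Let $\mathcal G$ be the event that $|A_i|\ge MN^{-3}$ and $|A_i\pm A_j|\ge MN^{-3}$ for all $i\ne j$. A union bound gives $\mathbb P(\mathcal G)\ge1-O(1/N)$.

**Lemma 4.1.** *On $\mathcal G$ the neurons are linearly independent on $\Omega$. If $u$ has spectrum in $\{|\omega|\le N^3\}$ and $\|u\|_\infty\lesssim N^d$, then on $\mathcal G$ every $W$ satisfies*
$$\Big(\sum_i|W_i|^2|A_i|^{2k}T_i^{-2r}\Big)^{1/2}\lesssim\Lambda_*^\ell\|u-U_W\|_X+O(N^{-\infty}).\tag{4.2}$$
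*In particular, $\|u-U_W\|_X\le1$ implies $\|W\|_1\le N^{C_2}$, where $C_2=10\ell+3k+r+2$.*

*Proof.* Put $g=u-U_W$. The functions $u$, $(\sigma_0+\sigma_1)(t_j)$ and $\zeta_*(t_j)$ have spectra in $\{|\omega|\le MN^3\}$. On $\mathcal G$, the vectors $\Lambda_*A_i$ and $\Lambda_*(A_i\pm A_j)$, $j\ne i$, have length at least $MN^7$. By (2.2),
$$\int\chi_0\,g\,e^{-\mathrm i\Lambda_*t_i}=-\frac{\delta'}2\Lambda_*^{-k-\ell}W_i\int\chi_0\,\zeta_*(t_i)+O(N^{-\infty})(1+\|W\|_\infty).$$
Here $\int\chi_0\zeta_*(t_i)\gtrsim T_i^{-r}$, and the left side has modulus $|\widehat{\chi_0g}(\Lambda_*A_i)|$.

For 1-separated points $\omega_i$ and $f$ supported in a fixed ball, the Plancherel–Pólya inequality states that $\sum_i|\widehat f(\omega_i)|^2\lesssim\|f\|_2^2$. Applied to the derivatives of $\chi_0g$, it gives
$$\sum_i|\Lambda_*A_i|^{2k}\,|\widehat{\chi_0g}(\Lambda_*A_i)|^2\lesssim\|g\|_X^2.$$
This proves (4.2) with an extra term $O(N^{-\infty})\|W\|_\infty$. That term can be absorbed, because the left side of (4.2) is at least $cN^{-3k-r}\|W\|_\infty$. The same inequality gives the bound on $\|W\|_1$.

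Finally, take $u=0$. The kernel of $W\mapsto U_W|_\Omega$ is then bounded, hence trivial. $\square$

When $\ell\ge1$, the factor $\Lambda_*^\ell$ is too large. The perturbation (4.1) essentially replaces it by $\Lambda^\ell$ for the neurons with indices in
$$\mathcal I=\{i:\ |A_i|\ge1/Y,\ T_i\le Y\}.$$
Fix a nonzero real Schwartz function $\Phi$ on $\mathbb R^d$ with spectrum in $\{1\le|\omega|\le2\}$.

**Lemma 4.2.** *Let $\sigma_1$ be given by (4.1). With probability $1-o(1)$, uniformly in $1\le M\le N$, every $W$ with $\|\Phi-U_W\|_X\le1$ satisfies*
$$\sum_{i\in\mathcal I}|W_i|\lesssim Y^{k+r+d+1}\rho^{1/2}\Lambda^\ell\,\|\Phi-U_W\|_X+O(N^{-\infty}).$$

The proof is in Appendix A.

### 4.2. Sharpness of the approximation theorem

**Theorem 4.3.** *Let $\sigma_0\in\mathcal A_0$, $\delta>0$ and $0<\varepsilon<1$. There are $c,N_0>0$ with the following property. For all $N\ge N_0$ and $M\ge1$, some $\sigma\in\mathcal A_0$ with $\|\sigma-\sigma_0\|_{\mathcal A}\le\delta$ satisfies*
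$$\mathcal E^\circ_\sigma(N,M)\ge c\Big[(M+N^\varepsilon)^{-\kappa}+N^{-\varepsilon\ell}(1+\rho)^{-1/2}(M+\rho^{1/d})^{-\ell}\Big].\tag{4.3}$$
*If $\rho\le N^{-\varepsilon}$, the right side can be replaced by $c$. If $\ell=0$, one $\sigma$ serves for all $M\in[1,N]$.*

*Proof.* Assume first that $M\le N$. We take $\sigma_1=0$ except in Step 4, and work on $\mathcal G$. It suffices to prove each of the two terms in (4.3) separately. We need only consider weights with $\|g\|_X\le1$, where $g=u-U_W$. By Lemma 4.1, these satisfy $\|W\|_1\le N^{C_2}$.

**Step 1: The first term.** Choose $C_3\ge1$ so that the spectrum of $\sigma_0$ lies in $[-C_3,C_3]$, and choose $x_0$ with $\chi_0(x_0)>0$. Set
$$L=C_3(M+N^\varepsilon),\qquad\Phi_L=\Phi(L(\cdot-x_0)),\qquad u=L^{-k-m+d/p'}\Phi_L.$$
By scaling, $\|u\|_{\mathcal B^p_{k+m}}\lesssim1$ and $\int\chi_0\Phi_Lu\gtrsim L^{-k-m-d/p}$.

The spectrum of $\sigma_0(t_j)$ lies in $\{|\omega|\le L/2\}$, and that of $\sigma_2(t_j)$ lies in $\{|\omega|\ge N^6\}$. So $\int\chi_0\Phi_LU_W$ is negligible by (2.2).

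The function $\Phi$ is a finite sum of $k$-th derivatives of Schwartz functions. Integration by parts therefore gives $|\int\chi_0\Phi_Lg|\lesssim L^{-k-d/p'}\|g\|_X$. Hence $\|g\|_X\gtrsim L^{-\kappa}$.

**Step 2: A fixed target, and small $\rho$.** From now on $u=\Phi$. Fix an integer $b\ge0$. The function $\partial_1^b\Phi$ is analytic and not identically zero. So there is $v=\partial_1^b\tilde v$, with $\tilde v\in C_c^\infty(\Omega)$, such that $\int v\Phi=1$.

Let $F(\theta)=\int v\,\sigma_0(t_\theta)$. For every $D$,
$$|F(\theta)|=|\xi_1|^b\Big|\int\tilde v\,\sigma_0^{(b)}(t_\theta)\Big|\lesssim_D|\xi|^b\,T_\theta^{-D}.\tag{4.4}$$
This follows from the decay of $\sigma_0^{(b)}$ if $|s|\ge2R|\xi|$, and from (2.2) otherwise. The integrals $\int v\,\sigma_2(t_j)$ are negligible, so
$$1\le C\|g\|_X+\sum_j|W_j||F(\theta_j)|+O(N^{-\infty}).\tag{4.5}$$

Suppose $\rho\le N^{-\varepsilon}$. With probability $1-O(N^{-\varepsilon/2})$, all $T_j$ exceed $N^{\varepsilon/(2d+2)}$. The sum in (4.5) is then negligible, and $\|g\|_X\gtrsim1$.

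**Step 3: The second term for $\ell=0$.** Take $b=k$. By (4.4),
$$\mathbb E\sum_j|F(\theta_j)|^2|A_j|^{-2k}T_j^{2r}\lesssim\rho.$$
By Markov's inequality, the sum is $O(\rho)$ with probability at least $3/4$. Apply the Cauchy–Schwarz inequality and (4.2) in (4.5). This gives $1\lesssim(1+\rho^{1/2})\|g\|_X$.

**Step 4: The second term for $\ell\ge1$.** Take $\sigma_1$ from (4.1), with $\varepsilon_1(k+r+d+1+6\ell)\le\varepsilon$.

The integral $\int v\,\sigma_1(t_j)$ is negligible by (2.2) if $|A_j|\ge Y/\Lambda$. It is negligible by the decay of $\zeta$ if $|A_j|<Y/\Lambda$ and $|B_j|>Y^2$. The expected number of other indices is $O(\rho\Lambda^{-d}Y^{d+2})=o(1)$. So (4.5) still holds with probability $1-o(1)$.

Take $b>(C_2+1)/\varepsilon_1$. By (4.4), $|F(\theta_j)|\lesssim Y^{-b}$ for $j\notin\mathcal I$. These indices contribute $O(1/N)$ to (4.5). As $F$ is bounded, Lemma 4.2 gives
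$$1\lesssim\Big(1+N^\varepsilon\rho^{1/2}(M+\rho^{1/d})^\ell\Big)\|g\|_X.$$

Each of the four steps holds on a subset of $\mathcal G$ of probability at least $1/2$. This proves the theorem for $M\le N$. For $M>N$, use $\mathcal E^\circ_\sigma(N,M)\ge\mathcal E^\circ_\sigma(\lceil M\rceil,M)$ and apply Step 2 with $\lceil M\rceil$ neurons. $\square$

**Corollary 4.4.** *Let $\mathcal U\subset\mathcal A$ be a sufficiently small ball about a nonzero element of $\mathcal A_0$. Put $\mathcal E_{\mathcal U}=\sup_{\sigma\in\mathcal U}\mathcal E_\sigma$.*

1. *For $0\le\mu<1/(d+1)$ we have $\mathcal E_{\mathcal U}(N,N^\mu)=N^{-\Gamma(\mu)+o(1)}$. For $\mu>1/(d+1)$ we have $\mathcal E_{\mathcal U}(N,N^\mu)\asymp1$.*
2. *We have $\inf_{M\ge1}\mathcal E_{\mathcal U}(N,M)=N^{-\gamma+o(1)}$. If $\ell=0$, then*
$$\inf_{M\ge1}\mathcal E_{\mathcal U}(N,M)\asymp N^{-\kappa/(2\kappa+d+1)},$$
*and this order is attained if and only if $M\asymp N^{1/(2\kappa+d+1)}$.*
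3. *For every sequence $M_N\ge1$ there is a residual set of $\sigma\in\mathcal A$ such that*
$$\limsup_{N\to\infty}N^{\gamma'}\mathcal E_\sigma(N,M_N)=\infty\qquad\text{for all }\gamma'>\gamma.$$
*If $\ell=0$, the same holds with $\inf_{1\le M\le N}\mathcal E_\sigma(N,M)$ in place of $\mathcal E_\sigma(N,M_N)$.*

*Proof.* On a small ball, one function $\psi_0$ serves for all activations after multiplication by a scalar close to $1$. So the upper bounds of Section 3 are uniform on $\mathcal U$.

If $\rho\ge1$, write $M=N^\mu$. The right side of (4.3) is then at least $cN^{-\Gamma(\mu)-O(\varepsilon)}$. If $N^{-\varepsilon}<\rho<1$, it is at least $cN^{-\gamma_3-O(\varepsilon)}$. If $\rho\le N^{-\varepsilon}$, the error is at least $c$. As $\varepsilon$ is arbitrary, this proves part 1 and the first claim of part 2.

For $\ell=0$, take $\varepsilon<1/(2\kappa+d+1)$. The first term of (4.3) is $O(N^{-\gamma})$ only if $M\gtrsim N^{1/(2\kappa+d+1)}$. The second is $O(N^{-\gamma})$ only if $M\lesssim N^{1/(2\kappa+d+1)}$. Their sum is always at least $cN^{-\gamma}$. This completes part 2.

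For part 3, write $\theta_i=M\theta_i'$ with $\theta_i'$ uniform on $S_1$. The neurons depend continuously on $(\sigma,M)$ in $X$. The distance to their span is continuous on the open set where they are independent. By Fatou's lemma, $\mathcal E^\circ_\sigma(N,M)$ is lower semicontinuous in $(\sigma,M)$. Hence the sets
$$\{\sigma\in\mathcal A:\ \mathcal E^\circ_\sigma(N,M_N)>N^{-\gamma-1/j}\text{ for some }N\ge j\},\qquad j\ge1,$$
are open. They are dense by Theorem 4.3 and the estimates above, so Baire's theorem applies. For $\ell=0$, the same argument applies to the infimum over the compact interval $[1,N]$, which is also lower semicontinuous. $\square$

**Remark 4.5.** Bi and Deng inferred from their upper bound that rougher targets call for a wider sampling range. Part 2 proves that this is necessary under their hypotheses, and identifies the correct scale.

The lower bounds concern the class $\mathcal A$ and its generic members. They do not rule out faster rates for particular activations such as the Gaussian. They do show that the exponent $m/d$, known for $p=2$ and special activations with other parameter choices [4, 10, 15], cannot be obtained in this model from finite smoothness and decay alone.

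## 5. Conclusion

For RaNNs sampled uniformly from $S_M$, the error guaranteed by the smoothness of the activation has two parts. One is the resolution error $M^{-\kappa}$, and the other is the sampling error $\rho^{-1/2}(M+\rho^{1/d})^{-\ell}$. Under the hypotheses of [3], the optimal rate is $N^{-\kappa/(2\kappa+d+1)}$. With $\ell$ further derivatives, the optimal exponent is $\gamma$.

We do not know whether the factor $N^{o(1)}$ for $\ell\ge1$ can be removed. Our results concern best approximation, and the stability of the collocation problems used in computation is a separate question.

## Appendix A. Proof of Lemma 4.2

For each $i\in\mathcal I$ we construct a test function that detects neuron $i$ and nearly annihilates all the others. We work on $\mathcal G$ and repeatedly use $\rho\Lambda^{-d}\le Y^{-6d}$.

**Step 1: Near collisions.** Call $j\ne i$ a *neighbor* of $i$ if $|B_j|\le Y^2$ and
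$$\Lambda|\lambda_qA_i\pm\lambda_{q'}A_j|\le Y^3\quad\text{for some }q,q'\in\{1,\dots,Q\}\text{ and some sign}.\tag{A.1}$$
Given $\theta_i$, these events are independent in $j$. Each has probability at most
$$CM^{-d-1}Y^2(Y^3/\Lambda)^d\lesssim(NY)^{-1}.$$
So with probability $1-O(NY^{-n_0-1})=1-o(1)$, every index has at most $n_0$ neighbors.

For $j\ne i$ with $|B_j|\le Y^2$, define
$$y_{ij}=\min_\pm\ \min\big\{1,\ \Lambda|A_i\pm A_j|+|1-e^{\mathrm i\Lambda(B_i\pm B_j)}|\big\},$$
with the same sign in both places. Put $y_{ij}=1$ if $|B_j|>Y^2$. For $0<y\le1$,
$$\mathbb P(y_{ij}<y\mid\theta_i)\lesssim M^{-d-1}(y/\Lambda)^d\,Y^2y\le N^{-1}Y^{-4}y^2.$$
Thus all $y_{ij}$ are at least $1/N$ with probability $1-o(1)$. Integrating the same bound gives
$$\mathbb E\big[\max\{y_{ij},1/N\}^{-2}\mid\theta_i\big]\le1+CN^{-1}Y^{-4}\log N.$$
Conditional independence and $\mathbb E|\mathcal I|\lesssim\rho Y^{d+1}$ now imply
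$$\mathbb E\sum_{i\in\mathcal I}\prod_{j\ne i}\max\{y_{ij},1/N\}^{-2}\lesssim\rho Y^{d+1}.$$
By Markov's inequality, with probability $1-o(1)$,
$$\sum_{i\in\mathcal I}\prod_{j\ne i}y_{ij}^{-2}\le\rho Y^{d+2}.\tag{A.2}$$
We assume from now on that all these events occur.

**Step 2: The test functions.** Fix $i\in\mathcal I$, so that $\Lambda|A_i|\ge Y^5M$. Condition (A.1) implies
$$|A_j\pm(\lambda_q/\lambda_{q'})A_i|\le Y^{-2}|A_i|.$$
For large $N$, a neighbor $j$ therefore determines both the sign and the ratio $\lambda_q/\lambda_{q'}$. Since $\sigma_1$ is even, we may replace $\theta_j$ by $-\theta_j$ in computations involving $\sigma_1$. We do so to make the sign in (A.1) a minus.

Call the neighbor *direct* if the ratio is $1$. Because $\sqrt2$ is irrational, the ratios $\lambda_q/\lambda_{q'}$ with $q\ne q'$ are pairwise distinct. A neighbor that is not direct thus satisfies (A.1) for only one value of $q$. As $Q=(n_0+1)^2$, some block $q_0,\dots,q_0+n_0$ contains none of these values.

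By the pigeonhole principle, we can choose $\Delta=Y^2(2n_0+1)^\nu$, for some $0\le\nu\le n_0$, such that no direct neighbor satisfies
$$\Delta<\Lambda|A_j-A_i|\le(2n_0+1)\Delta.$$
Let $\mathcal C$ be the set of direct neighbors with $\Lambda|A_j-A_i|\le\Delta$. Put $z_j=e^{\mathrm i\Lambda(t_j-t_i)}$ and
$$\Pi(x,z)=\prod_{j\in\mathcal C}(z-z_j(x))=\sum_{\nu=0}^{n_0}a_\nu(x)z^\nu,\qquad\pi_i^2=\int\chi_0\,|\Pi(x,1)|^2dx.$$
Define
$$v_i=\chi_0\,\overline{\Pi(\cdot,1)}\sum_{\nu=0}^{n_0}a_\nu\,e^{-\mathrm i\lambda_{q_0+\nu}\Lambda t_i}.$$
Each $\overline{\Pi(\cdot,1)}\,a_\nu$ is a sum of at most $4^{n_0}$ unimodular exponentials, with frequencies of length at most $2n_0\Delta$. Moreover, $\|v_i\|_2\lesssim\pi_i$.

We claim that
$$\pi_i\gtrsim\prod_{j\in\mathcal C}y_{ij}\ge N^{-n_0}.\tag{A.3}$$
Consider $z(x)=e^{\mathrm i(\omega\cdot x+s)}$, and let $y=\min\{1,|\omega|+|1-e^{\mathrm is}|\}>0$. For every $h>0$, the set $\{|x|\le R:|1-z(x)|<hy\}$ has measure $O(h)$. To see this, distinguish two cases.

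- If $|1-e^{\mathrm is}|\ge2R|\omega|$, then $|1-z|\ge y/3$ on the whole ball.
- Otherwise $y\lesssim\min\{1,|\omega|\}$, and the set lies in $O(1+|\omega|)$ slabs of width $O(hy/|\omega|)$.

It follows that $\int\chi_0\log|1-z|\ge\log y-C$. Jensen's inequality gives $\log\pi_i\ge\sum_{j\in\mathcal C}\int\chi_0\log|1-z_j|$, which proves (A.3).

**Step 3: Pairing with the neurons.** The frequencies of the factor multiplying $\chi_0$ in $v_i$ have lengths between $Y^5M$ and $N^3$. By (2.2), the integrals of $v_i$ against $\Phi$, $\sigma_0(t_j)$ and $\sigma_2(t_j)$ are negligible.

The integral $\int v_i\,\sigma_1(t_j)$ is the sum, over $\nu$, $q'$ and both signs, of
$$\vartheta\int\chi_0\,\overline{\Pi(\cdot,1)}\,a_\nu\,\zeta(t_j/Y)\,e^{\mathrm i\Lambda(\pm\lambda_{q'}t_j-\lambda_qt_i)},\qquad q=q_0+\nu.\tag{A.4}$$
The spectrum of the factor multiplying $\chi_0$ lies within distance $2n_0\Delta+|A_j|/Y$ of the point $\omega_0=\Lambda(\pm\lambda_{q'}A_j-\lambda_qA_i)$. There are three cases.

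- If $|A_j|>\lambda_QY$, then $|\omega_0|\ge\Lambda|A_j|$, and (A.4) is negligible by (2.2).
- If $|A_j|\le\lambda_QY$ and $|B_j|>Y^2$, then (A.4) is negligible by the decay of $\zeta$.
- Otherwise, (A.4) is negligible by (2.2) unless $|\omega_0|\le(2n_0+1)\Delta$.

Since $(2n_0+1)\Delta\le Y^3$, the last inequality implies that $j=i$ or that $j$ is a neighbor of $i$. By the choice of the block and of $\Delta$, it forces the plus sign, $q'=q$ and $j\in\mathcal C\cup\{i\}$. For such $j$, the terms with the plus sign and $q'=q$ add up to
$$\vartheta\int\chi_0\,\overline{\Pi(x,1)}\,\zeta(t_j/Y)\,e^{\mathrm i\lambda_{q_0}\Lambda(t_j-t_i)}\,\Pi(x,z_j(x))\,dx.$$
This vanishes for $j\in\mathcal C$. For $j=i$ it is at least $\vartheta\pi_i^2$, because $z_i=1$ and $|t_i|\le RY$ on $\Omega$.

Let $g=\Phi-U_W$ with $\|g\|_X\le1$. Lemma 4.1 gives $\|W\|_1\le N^{C_2}$, and therefore
$$\vartheta\pi_i^2|W_i|\le\Big|\int v_ig\Big|+O(N^{-\infty}).\tag{A.5}$$

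**Step 4: Summation.** Let $O_i$ be the union of the balls of radius $Y^3/2$ about the points $\lambda_{q_0+\nu}\Lambda A_i$, $0\le\nu\le n_0$. The function $\widehat{v_i}(-\omega)$ has negligible $L^2$ norm outside $O_i$. Choose $\chi_1\in C_c^\infty(\Omega)$ equal to $1$ on $\operatorname{supp}\chi_0$. Plancherel's identity gives
$$\Big|\int v_ig\Big|\lesssim\pi_i\,\|\widehat{\chi_1g}\|_{L^2(O_i)}+O(N^{-\infty}).$$

If $O_i$ meets $O_j$ for distinct $i,j\in\mathcal I$, then $j$ is a neighbor of $i$. So every point lies in at most $n_0+1$ of these sets. Also $|\omega|\ge\Lambda/Y$ on each of them. Hence
$$\sum_{i\in\mathcal I}\|\widehat{\chi_1g}\|_{L^2(O_i)}^2\lesssim(Y/\Lambda)^{2k}\|g\|_X^2.$$
Combining this with (A.3), (A.5) and the Cauchy–Schwarz inequality, we obtain
$$\sum_{i\in\mathcal I}|W_i|\lesssim\vartheta^{-1}(Y/\Lambda)^k\Big(\sum_{i\in\mathcal I}\pi_i^{-2}\Big)^{1/2}\|g\|_X+O(N^{-\infty}).$$
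By (A.2) and (A.3), $\sum_{i\in\mathcal I}\pi_i^{-2}\lesssim\rho Y^{d+2}$. Since $\vartheta^{-1}\lesssim Y^r\Lambda^{k+\ell}$, the lemma follows. $\square$
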